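\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Err}{\mathcal{E}_T}
\newcommand{\loss}{\mathcal{L}_2}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\vo}{\mathsf{o}}
\newcommand{\vs}{\mathsf{s}}
\newcommand{\vt}{\mathsf{t}}
\newcommand{\vz}{\mathsf{z}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\defect}{defect}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{All or Nothing: The Threshold for Linear Transferability\\ of Contrastive Representations}
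\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear classifier on contrastive representations can be accurate on a domain in which it has seen no labels. HaoChen, Wei, Kumar and Ma proved this with a target error that decays like $\exp(-\Omega(\rho\lambda/\alpha^2))$. Here $\rho\le\alpha$ measures how strongly corresponding classes of the two domains are related, $\alpha$ bounds the connections between clusters, and $\lambda$ is the first Laplacian eigenvalue that the representations omit. We show that the strength of the relationship need not enter the exponent at all. Once the average relationship has an additive margin of order $\alpha^2/\lambda$, times the logarithm of the class imbalance, a suitable linear head has error $\exp(-\Omega(\lambda/\alpha))$. A constant factor below this threshold, no use of the representations beats random guessing in the worst case. The bound has no dependence on the number of classes, and it allows an intra-cluster conductance of order $\alpha$ rather than $\sqrt\alpha$. The threshold, the exponent and the conditions on the conductance are all optimal up to universal constants.
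\end{abstract}

\section{Introduction}

Contrastive learning builds representations from unlabeled data by pulling together positive pairs, such as two augmentations of one image \citep{chen2020}. The representations are useful under distribution shift. After pre-training on a source and a target domain, a linear head fitted with source labels often classifies the target well, although the two domains stay apart in the representation space \citep{shen2022}.

\citet{haochen2022} named this property \emph{linear transferability} and proved it for general positive-pair graphs. Suppose that each point sends at most an $\alpha$ fraction of its edge weight out of its cluster, and that each cluster has conductance at least $\gamma$. Suppose also that every target point sends at least a $\rho\ge8\alpha^2$ fraction to the correct source class, and at most $\rho/8$ to any other. For $r$ classes, a source of mass at most a constant times that of the target, and a large enough representation dimension, their main theorem bounds the target error of \emph{preconditioned feature averaging} (PFA) by
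\begin{align}
O\Big(\frac{r}{\alpha^2\gamma^4}\Big)\cdot\exp\Big(-\Omega\Big(\frac{\rho\gamma^2}{\alpha^2}\Big)\Big).\label{eq:old}
\end{align}
This bound deteriorates steadily as the domains become less related. Since $\rho\le\alpha$, it also needs $\gamma\gg\sqrt\alpha$.

This paper shows that transferability is instead governed by a threshold. Let $\Delta$ be the amount by which the \emph{average} expansion from a target class to its own source class exceeds that to any other source class. Let $\lambda$ be the first Laplacian eigenvalue omitted by the representations; in the setting of \eqref{eq:old} we have $\lambda\ge\gamma^2/2$. For classes of comparable sizes, Theorem~\ref{thm:main} gives a linear head for which
\begin{align}
\Delta\ \ge\ \text{const}\cdot\frac{\alpha^2}{\lambda}\qquad\Longrightarrow\qquad\text{target error}\ \le\ \exp\Big(-\frac{\lambda}{100\alpha}\Big),\label{eq:new}
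\end{align}
provided that $\gamma$ and $\lambda$ exceed constant multiples of $\alpha$ and $\alpha\log(e+\alpha/\gamma^2)$ respectively. For example, take $\gamma$ constant and $\rho$ a large constant times $\alpha^2$. As $\alpha\to0$, the bound \eqref{eq:old} is vacuous, while \eqref{eq:new} gives $e^{-\Omega(1/\alpha)}$. For arbitrary class sizes, the threshold is multiplied by the logarithm of the imbalance. Theorem~\ref{thm:lower} shows that the exponent and each of these conditions, including both logarithms, are optimal up to constants.

Our head is not PFA. It first groups the unlabeled target points and then gives each group one label, so it needs to know which unlabeled points belong to the target, as is usual in domain adaptation. The grouping is a search over partitions, which we do not claim to be efficient. Theorem~\ref{thm:self} reaches the same exponent in polynomial time, by self-training, under a stronger condition on $\Delta$. All results concern population quantities, and we report no experiments.

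Technically, we keep an idea of \citet{haochen2022}: powers of the feature covariance simulate the random walk on the graph. We use it at two different time scales, and add a lemma showing that a set which is stable under the simulated walk is nearly a union of clusters. This lemma avoids the quadratic loss in Cheeger's inequality (see Section~\ref{sec:sketch}).

\paragraph{Additional Related Works.}
The spectral contrastive loss and its graph interpretation are due to \citet{haochen2021}. \citet{saunshi2022} and \citet{haochen2023} study restricted function classes, and \citet{shen2022} prove transferability in stochastic block models. To our knowledge, the bounds of \citet{haochen2022} are the strongest published ones for our setting. \citet{wei2021} and \citet{cai2021} analyze pseudolabeling under expansion assumptions. \citet{garg2023} show, in experiments and in a model with Gaussian spurious features, that self-training improves the linear transferability of contrastive features. Theorem~\ref{thm:self} is a result of this kind for general graphs, and its iteration is a form of threshold dynamics \citep{mbo1994,merkurjev2013}.

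Clustering before labeling is a classical strategy in semi-supervised learning \citep{rigollet2007}. There the clusters contain labeled points, whereas our target clusters contain none. Worst-case analyses of spectral clustering \citep{peng2015,gluch2021,macgregor2022} assume only that the average outer expansion is small, and obtain polynomially small errors. Our clustering lemma adapts the intermediate value lemma of \citet{degiorgi1957}. As in its nonlocal versions \citep{caffarelli2011}, large jumps are controlled by the energy.

\section{Preliminaries}

We recall the framework of \citet{haochen2022} and fix notation. The symbol $\lesssim$ hides universal constants, and ties in an $\argmax$ are broken arbitrarily.

\paragraph{The positive-pair graph.}
Let $\X$ be a finite set, and let $w(x,x')$ be a symmetric probability distribution on pairs, viewed as a weighted graph in which loops are allowed. Its marginal $w(x)=\sum_{x'}w(x,x')$ is assumed positive. For sets $A,B$, the quantities $w(A)$ and $w(A,B)$ are the corresponding sums. The \emph{expansion} from $A$ to $B$ is $\phi(A,B)=w(A,B)/w(A)$, and we write $\phi(x,B)$ when $A=\{x\}$. Functions on $\X$ carry the inner product $\ip{u,v}=\sum_xw(x)u(x)v(x)$ and its norm $\|\cdot\|$. The Laplacian is the self-adjoint operator
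\[
Lu(x)=\sum_{x'}\frac{w(x,x')}{w(x)}\big(u(x)-u(x')\big),
\]
with eigenvalues $0=\lambda_1\le\lambda_2\le\dots\le2$. The lazy random walk is $K=I-L/2$.

\paragraph{Generalized spectral contrastive loss.}
For $f:\X\to\R^k$ with $k<|\X|$, let $\Sigma=\E_{x\sim w}[f(x)f(x)^\top]$ and
\[
\loss(f)=\E_{(x,x^+)\sim w}\big[\|f(x)-f(x^+)\|_2^2\big]+2\|\Sigma-I\|_F^2 .
\]
We call $f$ an \emph{$\epsilon$-minimizer} if $\loss(f)\le\min\loss+\epsilon$. For $A\subseteq\X$, let $b(A)=\E_{x\sim w}[\one_A(x)f(x)]$. The operator $Mu(x)=f(x)^\top\E_{x'\sim w}[f(x')u(x')]$ is positive semidefinite, has rank at most $k$, and satisfies
\begin{align}
M^s\one_A(x)=f(x)^\top\Sigma^{s-1}b(A)\qquad(s\ge1).\label{eq:power}
\end{align}

\subsection{Clustering assumptions}

The set $\X$ is partitioned into nonempty clusters $C_1,\dots,C_m$. Our two assumptions are those of \citet{haochen2022}, with parameters $\alpha,\gamma\in(0,1)$.

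\begin{assumption}[Cross-cluster connections]\label{as:out}
For all $i\in[m]$ and $x\in C_i$, we have $\phi(x,\X\setminus C_i)\le\alpha$.
\end{assumption}

\begin{assumption}[Intra-cluster conductance]\label{as:in}
For all $i\in[m]$ and $A\subset C_i$ with $w(A)\le w(C_i)/2$, we have $w(A,C_i\setminus A)\ge\gamma\,w(A)$.
\end{assumption}

Assumption~\ref{as:in} implies $\lambda_{k+1}\ge\gamma^2/2$ whenever $k\ge m$ (Lemma~\ref{lem:walk}). A larger $k$ can make $\lambda_{k+1}$ much larger than this.

\section{Main Results on Linear Transferability}

In this section we determine how closely two domains must be related for transfer to be possible, and how accurate it then is.

Let $S_1,\dots,S_r,T_1,\dots,T_r$ be distinct clusters, with $r\ge2$. The source is $S=\bigcup_iS_i$, the target is $T=\bigcup_iT_i$, and the points of $S_i\cup T_i$ have label $i$. The target error of a classifier $g$ is
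\[
\Err(g)=\frac1{w(T)}\sum_{i\in[r]}w\big(\{x\in T_i:g(x)\ne i\}\big).
\]
A \emph{learner} is given $f$, the marginal of $w$, the sets $S_1,\dots,S_r$ and $T$, and the numerical parameters in our hypotheses. Like PFA, it sees the positive pairs only through $f$.

\begin{definition}[Margin and imbalance]
For $i\in[r]$, let
\[
\Delta_i=\phi(T_i,S_i)-\max_{j\ne i}\phi(T_i,S_j),\qquad B_i=\max_{j\in[r]}\frac{w(S_j)}{w(T_i)} .
\]
\end{definition}

Assumption~\ref{as:out} gives $\Delta_i\le\alpha$. A lower bound on $\Delta_i$ is weaker than the relative expansion conditions of \citet{haochen2022}. It constrains no individual target point, and the ratio $\phi(T_i,S_i)/\phi(T_i,S_j)$ may be close to one.

PFA predicts $\argmax_jf(x)^\top\Sigma^{t-1}b(S_j)$, so each target point has to detect the margin by itself. We detect it once per cluster. To find the clusters, put
\begin{align}
t=\Big\lfloor\frac1{8\alpha}\Big\rfloor,\qquad\Gamma=\frac1t\sum_{s=t}^{2t-1}\Sigma^{s-1},\label{eq:Gamma}
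\end{align}
and measure how well a nonempty set $R\subseteq T$ is reproduced by its own preconditioned average:
\[
\defect(R)=\frac{w\big(\{x\in T:\ |f(x)^\top\Gamma\,b(R)-\one_R(x)|>1/4\}\big)}{w(R)} .
\]

\begin{algorithm}[htb]
\caption{Cluster-and-match feature averaging}\label{alg:main}
\begin{algorithmic}[1]
\Require Representations $f$, unlabeled data, source classes $S_1,\dots,S_r$, target $T$, parameters $\alpha,\lambda$.
\State Choose a partition of $T$ into nonempty sets $R_1,\dots,R_r$ that minimizes $\max_i\defect(R_i)$.
\For{$i\in[r]$}
\State $s_i:=\big\lceil\frac2\lambda\log\big(e+\max_jw(S_j)/w(R_i)\big)\big\rceil$.
\State $y_i:=\argmax_j\,b(R_i)^\top\Sigma^{s_i-1}b(S_j)$.
\EndFor
\State \Return the linear head $g(x)=\argmax_j\,f(x)^\top\Gamma\sum_{i:\,y_i=j}b(R_i)$.
\end{algorithmic}
\end{algorithm}

Our main theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
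There is a universal constant $c_0$ with the following property. Suppose that Assumptions~\ref{as:out} and~\ref{as:in} hold, and that
\begin{align}
\gamma\ge c_0\alpha,\qquad\lambda_{k+1}\ge\lambda\ge c_0\,\alpha\log\big(e+\alpha/\gamma^2\big).\label{eq:regime}
\end{align}
Let $f$ minimize $\loss$, and let $g$ be the output of Algorithm~\ref{alg:main}. If
\begin{align}
\Delta_i\ge c_0\,\frac{\alpha^2}{\lambda}\log(e+B_i)\label{eq:threshold}
\end{align}
for every $i\in[r]$, then
\[
\Err(g)\le\exp\Big(-\frac{\lambda}{100\alpha}\Big).
\]
More generally, if $\cI$ is the set of classes for which \eqref{eq:threshold} fails, then
$\Err(g)\le e^{-\lambda/(100\alpha)}+\sum_{i\in\cI}w(T_i)/w(T)$.
\end{theorem}

To compare with \eqref{eq:old}, suppose that $k\ge m$ and $\gamma^2\ge4c_0\alpha$. Then \eqref{eq:regime} holds with $\lambda=\gamma^2/2$. For bounded $B_i$, a margin of order $\alpha^2/\gamma^2$ gives error $\exp(-\gamma^2/(200\alpha))$. The exponent improves on \eqref{eq:old} by a factor of order $\alpha/\rho$, and the prefactor disappears. The theorem also covers the range $\alpha\ll\gamma\ll\sqrt\alpha$, in which \eqref{eq:old} is vacuous, provided $k$ is large enough for \eqref{eq:regime}.

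Nothing is lost for unbalanced classes. Let $w(S)\lesssim w(T)$, $\Delta=\min_i\Delta_i>0$ and $z=\Delta\gamma^2/(2c_0\alpha^2)$. If $z\ge2$, then $\gamma^2\ge4c_0\alpha$, and each $i\in\cI$ has $B_i\ge e^z/2$, hence $w(T_i)\le2e^{-z}w(S)$. So $\Err(g)\lesssim re^{-\Omega(z)}$, which holds trivially for $z<2$ as well. The hypotheses of \eqref{eq:old} give $\Delta\ge7\rho/8$, so our head satisfies \eqref{eq:old}. Theorem~3.4 of \citet{haochen2022} assumes $\phi(T_i,S_i)\ge\tau\max\{\alpha^2,\phi(T_i,S_j)\}$ for all $j\ne i$ and a large $\tau$. This gives $\Delta\ge\tau\alpha^2/2$, so our head also satisfies their bound $O(r\log^2(1/\alpha)/(\tau\gamma^8))$. Their main theorem has a further part, with exponent of order $\rho\lambda_{k+1}/\alpha^2$, that assumes no conductance. We improve that exponent only when \eqref{eq:regime} and \eqref{eq:threshold} hold.

Exact minimization of the loss is not essential. Theorem~\ref{thm:robust} extends the result to $\epsilon$-minimizers, with no gap required between $\lambda_k$ and $\lambda_{k+1}$.

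\subsection{Linear transferability by self-training}

When the margin is somewhat larger, the search in Algorithm~\ref{alg:main} can be replaced by running PFA repeatedly on its own predictions.

\begin{algorithm}[htb]
\caption{Self-trained feature averaging}\label{alg:self}
\begin{algorithmic}[1]
\Require Representations $f$, unlabeled data, source classes $S_1,\dots,S_r$, target $T$, parameters $\alpha,\Delta$.
\State $s:=\lfloor\Delta/(8\alpha^2)\rfloor$ and $t:=\lfloor1/(100\alpha)\rfloor$.
\State $g(x):=\argmax_j\,f(x)^\top(\Sigma^s-\Sigma^{s-1})\,b(S_j)$.
\For{$\lceil2/\alpha\rceil$ rounds}
\State $R_j:=\{x\in T:g(x)=j\}$ for all $j\in[r]$.
\State $g(x):=\argmax_j\,f(x)^\top\Sigma^{t-1}b(R_j)$.
\EndFor
\State \Return $g$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:self} uses a number of arithmetic operations polynomial in $|\X|$ and $1/\alpha$. Appendix~\ref{app:self} proves the following guarantee.

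\begin{theorem}\label{thm:self}
There is a universal constant $c_1$ with the following property. Suppose that Assumptions~\ref{as:out} and~\ref{as:in} hold, that $k\ge m$, that $f$ minimizes $\loss$, and that
\[
\min_i\Delta_i\ \ge\ \Delta\ \ge\ c_1\,\frac{\alpha^2}{\gamma^2}\log\frac{w(S\cup T)}{\alpha\min_iw(T_i)} .
\]
Then the output of Algorithm~\ref{alg:self} satisfies $\Err(g)\le\exp\big(-\lambda_{k+1}/(500\alpha)\big)$.
\end{theorem}

For classes of comparable sizes, the required margin has order $(\alpha^2/\gamma^2)\log(r/\alpha)$. Up to a constant, this much is already needed to make \eqref{eq:old} smaller than one.

\subsection{Limits of linear transferability}

An \emph{$(\alpha,\gamma,\lambda)$-instance} is a graph, with clusters, domains and $r=2$ classes, that satisfies Assumptions~\ref{as:out} and~\ref{as:in} and $\lambda_{k+1}\ge\lambda$, together with a minimizer $f$ of $\loss$. Two instances are \emph{indistinguishable} if they have the same $\X$, marginal, $S_1$, $S_2$, $T$ and $f$. The next theorem is proved in Appendix~\ref{app:lower}.

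\begin{theorem}\label{thm:lower}
Let $k\ge6$ and $0<\alpha\le\lambda\le1/120$.
\begin{enumerate}
\item[(a)] \textup{(Threshold.)} Let $2\le B\le e^{\lambda/\alpha}$. There are two indistinguishable $(\alpha,\sqrt\lambda/2,\lambda)$-instances with $B_i\le B$ and $\Delta_i\ge\alpha^2\log B/(2400\lambda)$, such that every learner has expected error at least $1/2$ on one of them.
\item[(b)] \textup{(Exponent.)} There is an $(\alpha,\sqrt\lambda/2,\lambda)$-instance with $B_i\le2$ and $\Delta_i=\alpha/2$, on which every classifier that is a function of $f(x)$ has error at least $e^{-60\lambda/\alpha}/22$.
\item[(c)] \textup{(Conductance.)} Suppose that $\gamma\le\alpha/2$, or that $\lambda\le\frac{\alpha}{120}\log\frac{\alpha}{400\gamma^2}$. There are two indistinguishable $(\alpha,\gamma,\lambda)$-instances with $B_i\le2$ and $\Delta_i\ge\alpha/18$, such that every learner has expected error at least $2/15$ on one of them.
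\end{enumerate}
In \textup{(a)} and \textup{(b)}, every $x\in T_i$ has $\phi(x,S_i)=\Delta_i$ and $\phi(x,S_j)=0$ for $j\ne i$.
\end{theorem}

By the last sentence, a pointwise relative expansion condition would improve neither the threshold nor the exponent. Parts (a) and (b) apply to every $\gamma\le\sqrt\lambda/2$. Up to a constant this is the whole range of interest, because $\lambda_{k+1}\ge\gamma^2/2$ for $k\ge m$. Part (b) with $\lambda$ of order $\alpha$, together with part (c), shows that both conditions in \eqref{eq:regime} are needed.

\section{Proof Sketch}\label{sec:sketch}

{\bf Key challenge:} For a minimizer $f$, the operator $M^s$ approximates the walk $K^s$ with error $e^{-\Omega(s\lambda)}$, which favors long walks. But a walk of length $s$ changes cluster twice with probability up to about $s^2\alpha^2$, and this hides the signal $s\Delta$ once $s\gg\Delta/\alpha^2$. Balancing the two effects with a single length gives the exponent $\Delta\lambda/\alpha^2$. We use a long walk to find the clusters and a short walk to label them.

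\subsection{Long walks find the clusters}

A walk of length about $1/(8\alpha)$ usually stays in its cluster, whatever $\Delta$ is. Hence the true classes have defect $e^{-\Omega(\lambda/\alpha)}$, and so do the sets chosen by Algorithm~\ref{alg:main}.

Conversely, let $R$ have small defect, and let $u$ be the average of $K^s\one_R$ over $t\le s<2t$. The average telescopes under $L$, so $|Lu|\lesssim\alpha$ at every point. Also $u$ lies in $(1/3,2/3)$ only on an exponentially small set. If $R$ split a cluster into two substantial parts, $u$ would have to jump by $1/3$ across most of the edge weight between them. These jumps cost energy of order $\gamma$ per unit mass of the smaller part, while the bound on $Lu$ allows only order $\alpha$. So $\gamma\gg\alpha$ suffices.

\subsection{Short walks label the clusters}

Steps within a cluster preserve the distribution $w$ restricted to that cluster. Therefore
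\[
\ip{\one_{T_i},K^s\one_{S_j}}=\big(\tfrac s2\,\phi(T_i,S_j)\pm O(s^2\alpha^2)\big)\,w(T_i),
\]
with no need for the walk to mix. The component of a cluster indicator outside the span of the features has relative norm $O(\alpha/\lambda)$. We gain this factor for \emph{both} indicators, so replacing $K$ by $M$ costs $O(e^{-\Omega(s\lambda)}\sqrt{B_i}\,\alpha^2/\lambda^2)\,w(T_i)$. Taking $s$ of order $\log(e+B_i)/\lambda$ gives the threshold \eqref{eq:threshold}.

\subsection{Why the threshold cannot be lowered}

We write the Laplacian as a sum of quadratic forms that vanish on a fixed subspace, plus the Laplacian of a complete graph. Rescaling the forms leaves the bottom eigenfunctions and eigenvalues unchanged, and hence also $f$. The forms are chosen so that the rescaling moves all the weight between a target class and one source class to the other source class.

\appendix

\section{Random walks and contrastive representations}

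Write $C(x)$ for the cluster of $x$, and define
\[
L_0u(x)=\sum_{x'\in C(x)}\frac{w(x,x')}{w(x)}\big(u(x)-u(x')\big),\qquad K_0=I-L_0/2,\qquad J=K-K_0 .
\]
Both $K$ and $K_0$ are self-adjoint Markov operators with spectrum in $[0,1]$. If $W$ is a union of clusters, then $K_0\one_W=\one_W$. Let $\Pi$ be the orthogonal projection that replaces a function by its mean on each cluster. For an operator, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_\infty$ is the norm induced by the maximum norm. We often use Markov's inequality in the form
\begin{align}
w\big(\{x:\max_j|z_j(x)|\ge a\}\big)\le a^{-2}\sum_j\|z_j\|^2 .\label{eq:markov}
\end{align}

The first lemma compares the two walks. Parts (ii) and (iii) are variants of estimates in Appendices E and F of \citet{haochen2022}.

\begin{lemma}\label{lem:walk}
Under Assumptions~\ref{as:out} and~\ref{as:in}, the following hold for every integer $s\ge0$.
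\begin{enumerate}
\item[(i)] $\|J\|\le\|J\|_\infty\le\alpha$, and $\|Ju\|_\infty\le\alpha/2$ whenever $0\le u\le1$.
\item[(ii)] Both $\|K^s-K_0^s\|$ and $\|K^s-K_0^s\|_\infty$ are at most $s\alpha$. If $W$ is a union of clusters, then $\|K^s\one_W-\one_W\|_\infty\le s\alpha/2$.
\item[(iii)] For all $i,j\in[r]$, we have $\big|\ip{\one_{T_i},K^s\one_{S_j}}-\frac s2w(T_i,S_j)\big|\le\frac14s^2\alpha^2w(T_i)$.
\item[(iv)] $\|K_0^s-\Pi\|\le e^{-s\gamma^2/4}$, and $\lambda_{k+1}\ge\gamma^2/2$ if $k\ge m$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $Ju(x)=\frac12\sum_{x'\notin C(x)}\frac{w(x,x')}{w(x)}(u(x')-u(x))$, which gives the bounds in the maximum norm. Since $J$ is self-adjoint, $\|J\|$ equals its spectral radius, which is at most $\|J\|_\infty$. This proves (i).

Part (ii) follows from the identities
\[
K^s-K_0^s=\sum_{l=0}^{s-1}K^lJK_0^{s-1-l},\qquad K^s\one_W-\one_W=\sum_{l=0}^{s-1}K^lJ\one_W .
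\]
For (iii), use the second identity with $W=S_j$. By (i) and (ii), replacing $K^l$ by $K_0^l$ changes the $l$-th term by at most $l\alpha^2/2$ at each point. After this replacement,
$\ip{\one_{T_i},K_0^lJ\one_{S_j}}=\ip{\one_{T_i},J\one_{S_j}}=\frac12w(T_i,S_j)$. Summing over $l$ gives (iii).

Cheeger's inequality \citep{sinclair1989} states that a finite reversible Markov chain of conductance at least $\gamma$ has second largest eigenvalue at most $1-\gamma^2/2$. Apply it to $I-L_0$ on each cluster to get $L_0\succeq\frac{\gamma^2}2(I-\Pi)$. This gives the first claim of (iv). The operator $L-L_0$ is the Laplacian of the cross-cluster edges, so $L\succeq L_0$. Since $\Pi$ has rank $m$, the second claim follows from the min-max principle.
\end{proof}

Exact minimizers are spectral truncations of $K$ \citep{haochen2021,haochen2022}. The next lemma shows that an approximate minimizer is a truncation of a nearby operator.

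\begin{lemma}\label{lem:trunc}
If $v_1,\dots,v_k$ are orthonormal eigenfunctions of $L$ for $\lambda_1,\dots,\lambda_k$, then $f=(\sqrt{1-\lambda_i/2}\;v_i)_{i\le k}$ minimizes $\loss$.

Next, suppose that Assumption~\ref{as:out} holds, that $f$ is any $\epsilon$-minimizer, and that $\sqrt\epsilon\le\alpha\le\lambda/4\le\lambda_{k+1}/4$. Then there is an orthogonal projection $Q$ such that $N=(I-Q)K(I-Q)\succeq0$ satisfies:
\begin{enumerate}
\item[(i)] $\|N\|\le1-\lambda/4$;
\item[(ii)] $\|K^s-M^s-N^s\|\le2s\sqrt\epsilon$ for every integer $1\le s\le1/\alpha$;
\item[(iii)] $\|(I-Q)\one_C\|\le(8\alpha/\lambda)\sqrt{w(C)}$ for every cluster $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Expanding the loss gives
\[
\loss(f)=2\Tr(LM)+2\Tr(M^2)-4\Tr(M)+2k=2\|M-K\|_F^2+\text{const},
\]
where $\|\cdot\|_F$ is the Hilbert--Schmidt norm. Let $\omega_i=1-\lambda_i/2$, and let $Q$ be an orthogonal projection of rank $k$ with $M=QMQ$. Then
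\[
\|M-K\|_F^2=\|M-QKQ\|_F^2+\|K\|_F^2-\|QKQ\|_F^2,\qquad\Tr(QK^2)=\|QKQ\|_F^2+\|(I-Q)KQ\|_F^2 .
\]
Hence
\begin{align}
\|M-K\|_F^2-\sum_{i>k}\omega_i^2=\|M-QKQ\|_F^2+\|(I-Q)KQ\|_F^2+\Big(\sum_{i\le k}\omega_i^2-\Tr(QK^2)\Big).\label{eq:excess}
\end{align}
Ky Fan's maximum principle gives $\Tr(Q'K^2)\le\sum_{i\le d}\omega_i^2$ for every orthogonal projection $Q'$ of rank $d$. So all three terms on the right of \eqref{eq:excess} are nonnegative. They vanish for the $f$ in the first statement, which proves that statement. It follows that their sum is at most $\epsilon/2$ for an $\epsilon$-minimizer.

Let $v$ be a unit vector with $Qv=0$. Ky Fan's principle in rank $k+1$ gives $\Tr(QK^2)+\|Kv\|^2\le\sum_{i\le k+1}\omega_i^2$. Thus $\|Kv\|^2\le\omega_{k+1}^2+\epsilon/2$, and $\|N\|\le1-\lambda/2+\sqrt\epsilon$. This proves (i).

Let $K'=M+N$. Then $\|K-K'\|_F^2=\|M-QKQ\|_F^2+2\|(I-Q)KQ\|_F^2\le\epsilon$. Since $MN=NM=0$, we have $(K')^s=M^s+N^s$. Part (ii) follows from $\|(K')^s-K^s\|\le(1+\sqrt\epsilon)^s-1\le2s\sqrt\epsilon$, where we use $s\sqrt\epsilon\le1$.

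Finally, $(I-N)(I-Q)=(I-Q)(I-K')$ and $(I-K)\one_C=-J\one_C$. Therefore
\[
\tfrac\lambda4\|(I-Q)\one_C\|\le\|(I-K')\one_C\|\le(\alpha+\sqrt\epsilon)\|\one_C\|,
\]
which proves (iii).
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Theorem~\ref{thm:main} is the case $\epsilon=0$ of the following statement.

\begin{theorem}\label{thm:robust}
Let $c_0$ be a sufficiently large universal constant. Suppose that Assumptions~\ref{as:out} and~\ref{as:in} and condition \eqref{eq:regime} hold, and that $f$ is an $\epsilon$-minimizer. Put $\kappa=1+\alpha/\gamma^2$ and
\[
\cI=\Big\{i\in[r]:\ \Delta_i<c_0\Big(\frac{\alpha^2}\lambda\log(e+B_i)+\sqrt{\epsilon(\kappa+B_i)}\Big)\Big\}.
\]
Then the output of Algorithm~\ref{alg:main} satisfies
\[
\Err(g)\le e^{-\lambda/(100\alpha)}+\frac{c_0\kappa\epsilon}{\alpha^2}+\sum_{i\in\cI}\frac{w(T_i)}{w(T)} .
\]
\end{theorem}

We work under these hypotheses throughout this appendix. The constants hidden in $\lesssim$ do not depend on $c_0$. We may assume $c_0\kappa\epsilon\le\alpha^2$, since otherwise the bound exceeds one. Then $\sqrt\epsilon\le\alpha\le\lambda/c_0\le1/8$, and Lemma~\ref{lem:trunc} applies.

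With $t$ as in \eqref{eq:Gamma}, we have $1/(16\alpha)\le t\le1/(8\alpha)$. Define
\[
H=\frac1t\sum_{s=t}^{2t-1}M^s,\qquad\bar H=\frac1t\sum_{s=t}^{2t-1}K^s .
\]
By \eqref{eq:power}, $H\one_R(x)=f(x)^\top\Gamma\,b(R)$. For every union of clusters $W$, Lemmas~\ref{lem:walk} and~\ref{lem:trunc} give
\begin{align}
\|\bar H\one_W-\one_W\|_\infty\le\frac18,\qquad\|H-\bar H\|\le\xi:=e^{-\lambda/(64\alpha)}+\frac{\sqrt\epsilon}{2\alpha}.\label{eq:H}
\end{align}
Set $\delta=208\,(1+792\alpha/\gamma^2)\,\xi^2$. Condition \eqref{eq:regime} implies $\kappa\le e^{\lambda/(64\alpha)}$, so
\begin{align}
\delta\lesssim e^{-\lambda/(64\alpha)}+\kappa\epsilon/\alpha^2 .\label{eq:delta}
\end{align}
The right side is at most $e^{-c_0/64}+1/c_0$. Hence $\delta\le1/2$ when $c_0$ is large.

We start with the intermediate value lemma. It says that a function with small Laplacian cannot be both high and low on a cluster without taking values in between.

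\begin{lemma}\label{lem:ivl}
Let $C$ be a cluster, and let $u:C\to\R$ satisfy $|L_0u|\le\beta\le\gamma/12$ on $C$. Let $Z=\{1/3<u<2/3\}$. Then
\[
\min\big\{w(\{u\ge2/3\}),\ w(\{u\le1/3\})\big\}\le\frac{24\beta}{\gamma^2}\,w(Z).
\]
\end{lemma}

\begin{proof}
Replacing $u$ by $1-u$ if necessary, assume $w(\{u>1/2\})\le w(C)/2$. Let $v=\min\{(u-1/2)_+,1/6\}$ and $a=\sum_{x\in C}w(x)v(x)$. The sums below run over unordered pairs $\{x,x'\}\subseteq C$.

Since $v$ is a nondecreasing $1$-Lipschitz function of $u$,
\[
D:=\sum w(x,x')\big(v(x)-v(x')\big)^2\le\sum w(x,x')\big(v(x)-v(x')\big)\big(u(x)-u(x')\big)=\ip{v,L_0u}\le\beta a .
\]
Assumption~\ref{as:in} applies to each set $\{v>h\}$ with $h\ge0$, so
\[
\sum w(x,x')\,|v(x)-v(x')|=\int_0^\infty w\big(\{v>h\},\,C\setminus\{v>h\}\big)\,dh\ge\gamma a .
\]
Outside $Z$, the function $v$ takes only the values $0$ and $1/6$. For a pair with no endpoint in $Z$ we therefore have $|v(x)-v(x')|=6(v(x)-v(x'))^2$. The remaining pairs have total weight at most $w(Z)$. Applying Cauchy--Schwarz to them gives
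\[
\gamma a\le6D+\sqrt{w(Z)D}\le\frac{\gamma a}2+\sqrt{\beta a\,w(Z)} .
\]
Hence $a\le4\beta w(Z)/\gamma^2$. The lemma follows because $w(\{u\ge2/3\})\le6a$.
\end{proof}

We deduce that the first step of the algorithm recovers every target cluster with small relative error.

\begin{lemma}\label{lem:cluster}
After reindexing, the partition chosen by Algorithm~\ref{alg:main} satisfies $w(R_i\triangle T_i)\le\delta\,w(R_i)$ for all $i$. In particular, $\frac23w(T_i)\le w(R_i)\le2w(T_i)$.
\end{lemma}

\begin{proof}
By \eqref{eq:H} and \eqref{eq:markov}, $\defect(T_i)\le64\xi^2$ for all $i$. So every part $R$ of the chosen partition has $\defect(R)\le64\xi^2$. Fix such a part, and let
\[
u=\bar H\one_R,\qquad Y=\{x\in T:|u(x)-\one_R(x)|>1/3\}.
\]
At each point of $Y$, either $|H\one_R-\one_R|>1/4$ or $|(H-\bar H)\one_R|>1/12$. Thus $w(Y)\le(64+144)\,\xi^2w(R)$.

We have $0\le u\le1$ and $Lu=\frac2t(K^t-K^{2t})\one_R$. Since $L_0=L+2J$, it follows that $|L_0u|\le2/t+\alpha\le33\alpha$. As $\gamma\ge c_0\alpha$, Lemma~\ref{lem:ivl} applies on each $T_i$ with $\beta=33\alpha$. On $T\setminus Y$ we have $u\ge2/3$ at points of $R$, and $u\le1/3$ at all other points. In particular $Z\subseteq Y\cap T_i$, and
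\[
\min\{w(T_i\cap R),\,w(T_i\setminus R)\}\le\big(1+792\alpha/\gamma^2\big)\,w(Y\cap T_i).
\]
Let $R^*$ be the union of those $T_i$ for which $w(T_i\cap R)>w(T_i)/2$. Summing the last display over $i$ gives $w(R\triangle R^*)\le\delta w(R)$. Since $\delta<1$, the set $R^*$ is nonempty.

The sets $R_1^*,\dots,R_r^*$ are disjoint nonempty unions of the $r$ clusters $T_i$. Hence each of them is a single cluster. The last claim follows from $\delta\le1/2$.
\end{proof}

Next we show that every cluster above the threshold receives its own label.

\begin{lemma}\label{lem:match}
With the indexing of Lemma~\ref{lem:cluster}, we have $y_i=i$ for all $i\notin\cI$.
\end{lemma}

\begin{proof}
Fix $i\notin\cI$, and write $s=s_i$ and $\ell=\log(e+B_i)$. By Lemma~\ref{lem:cluster}, $\max_jw(S_j)/w(R_i)$ lies in $[B_i/2,3B_i/2]$. Using $\lambda\le2$, we get
\begin{align}
2/\lambda\le s\le6\ell/\lambda,\qquad e^{-s\lambda/4}\sqrt{B_i}\le\sqrt2 .\label{eq:s}
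\end{align}
Since $c_0\alpha^2\ell/\lambda\le\Delta_i\le\alpha$, we also have $s\le1/\alpha$. The score of label $j$ is
\begin{align*}
\ip{\one_{R_i},M^s\one_{S_j}}={}&\ip{\one_{T_i},K^s\one_{S_j}}+\underbrace{\ip{\one_{R_i}-\one_{T_i},K^s\one_{S_j}}}_{E_1}\\
&-\underbrace{\ip{\one_{R_i},N^s\one_{S_j}}}_{E_2}-\underbrace{\ip{\one_{R_i},(K^s-M^s-N^s)\one_{S_j}}}_{E_3}.
\end{align*}
On $T$ we have $0\le K^s\one_{S_j}\le s\alpha/2$, by Lemma~\ref{lem:walk}(ii). Since $w(R_i\triangle T_i)\le2\delta w(T_i)$,
\[
|E_1|\le s\alpha\delta\,w(T_i).
\]
Parts (i) and (iii) of Lemma~\ref{lem:trunc} give
\[
|E_2|\le e^{-s\lambda/4}\,\|(I-Q)\one_{R_i}\|\,\|(I-Q)\one_{S_j}\|\le e^{-s\lambda/4}\Big(\frac{8\alpha}\lambda+\sqrt{2\delta}\Big)\frac{8\alpha}\lambda\sqrt{B_i}\;w(T_i),
\]
and part (ii) gives
\[
|E_3|\le2s\sqrt{2\epsilon B_i}\;w(T_i).
\]
Apply Lemma~\ref{lem:walk}(iii) to the main term, divide by $s\,w(T_i)/2$, and use \eqref{eq:s}. This yields
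\[
\Big|\frac{2\ip{\one_{R_i},M^s\one_{S_j}}}{s\,w(T_i)}-\phi(T_i,S_j)\Big|\lesssim\frac{\alpha^2\ell}\lambda+\alpha\sqrt\delta+\sqrt{\epsilon B_i}\lesssim\frac{\alpha^2\ell}\lambda+\sqrt{\epsilon(\kappa+B_i)} .
\]
The second step uses \eqref{eq:delta} and $e^{-\lambda/(128\alpha)}\le128\alpha/\lambda$. For large $c_0$, the left side is thus less than $\Delta_i/2$ for every $j$. So the score is maximized only at $j=i$.
\end{proof}

It remains to pass from the labeled partition to the linear head.

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Let $W_j=\bigcup_{i:y_i=j}R_i$ and $W_j^*=\bigcup_{i:y_i=j}T_i$. The score that $g$ gives to label $j$ is
\[
H\one_{W_j}=\bar H\one_{W_j^*}+z_j,\qquad\text{where}\quad z_j=\bar H(\one_{W_j}-\one_{W_j^*})+(H-\bar H)\one_{W_j}.
\]
By Lemma~\ref{lem:cluster} and \eqref{eq:H},
\[
\sum_j\|z_j\|^2\le2\sum_iw(R_i\triangle T_i)+2\xi^2w(T)\le4\delta\,w(T).
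\]
For $x\in T_i$, the value $\bar H\one_{W_j^*}(x)$ is at least $7/8$ if $j=y_i$, and at most $1/8$ otherwise. So $g(x)\ne y_i$ forces $\max_j|z_j(x)|\ge3/8$. By \eqref{eq:markov}, such points have total mass at most $29\delta\,w(T)$. Lemma~\ref{lem:match} now gives
\[
\Err(g)\le29\delta+\sum_{i\in\cI}\frac{w(T_i)}{w(T)} .
\]
Finally, \eqref{eq:delta} and $\lambda/\alpha\ge c_0$ imply $29\delta\le e^{-\lambda/(100\alpha)}+c_0\kappa\epsilon/\alpha^2$ for large $c_0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:self}}\label{app:self}

Here $s$ and $t$ are as in Algorithm~\ref{alg:self}, and $c_1$ is sufficiently large. Write
\[
\lambda=\lambda_{k+1},\qquad w_*=\min_iw(T_i),\qquad\Lambda=\log\frac{w(S\cup T)}{\alpha w_*}\ge\log2 .
\]
Lemma~\ref{lem:walk}(iv), the hypothesis and $\Delta\le\alpha$ give
\begin{align}
2\lambda\ge\gamma^2\ge c_1\alpha\Lambda,\qquad s\ge\frac{\Delta}{16\alpha^2}\ge1,\qquad t\ge\frac1{200\alpha}.\label{eq:selfpar}
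\end{align}
Lemma~\ref{lem:trunc} applies with $\epsilon=0$, and gives $M^l=K^l-N^l$ for $l\in\{s,s+1,t\}$. For a classifier $g$, let $\mu(g)=w(T)\,\Err(g)$ be the misclassified mass.

The first lemma shows that the initial head is mostly correct on every class.

\begin{lemma}\label{lem:init}
The initial head of Algorithm~\ref{alg:self} satisfies $\mu(g)\le w_*/8$.
\end{lemma}

\begin{proof}
Let $p_j=2J\one_{S_j}$. Then $\|p_j\|_\infty\le\alpha$, and $p_j(x)=\phi(x,S_j)$ for $x\in T$. Moreover $2(K^{s+1}-K^s)\one_{S_j}=K^sp_j$. On $T_i$, twice the score of label $j$ is therefore
\[
2(M^{s+1}-M^s)\one_{S_j}=\phi(T_i,S_j)+(K^s-K_0^s)p_j+z_j,
\]
where $z_j=(K_0^s-\Pi)(\one_Tp_j)+2N^s(I-N)\one_{S_j}$. The middle term is at most $s\alpha^2\le\Delta/8$ in absolute value. So a mistake at $x$ forces $\max_j|z_j(x)|\ge3\Delta/8$.

Since $\sum_jp_j^2\le1$ on $T$, we have
\[
\sum_j\|z_j\|^2\le2e^{-s\gamma^2/2}w(T)+8e^{-s\lambda/2}w(S)\le8e^{-s\gamma^2/4}w(S\cup T).
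\]
Also $s\gamma^2/4\ge c_1\Lambda/64$ and $\Delta\ge\alpha^2$. By \eqref{eq:markov},
\[
\mu(g)\le57\,\alpha^{-4}e^{-c_1\Lambda/64}\,w(S\cup T)\le57\,e^{(4-c_1/64)\Lambda}\,w_*\le w_*/8 .\qedhere
\]
\end{proof}

The second lemma shows that each round contracts the error.

\begin{lemma}\label{lem:contract}
Suppose that $\mu(g)\le w_*/8$, and that one round turns $g$ into $g^+$. Then
\[
\mu(g^+)\le\mu(g)/30+32\,e^{-\lambda/(400\alpha)}w(T).
\]
\end{lemma}

\begin{proof}
Let $e_j=\one_{R_j}-\one_{T_j}$. Then $\sum_j\|e_j\|^2=2\mu(g)$ and $\|\Pi e_j\|_\infty\le1/8$. The new scores are
\[
M^t\one_{R_j}=K^t\one_{T_j}+\Pi e_j+z_j,\qquad\text{where}\quad z_j=(K^t-\Pi)e_j-N^t\one_{R_j}.
\]
At every point, $K^t\one_{T_j}+\Pi e_j$ is within $1/4$ of $\one_{T_j}$. So a mistake at $x$ forces $\max_j|z_j(x)|\ge1/4$. By Lemma~\ref{lem:walk} and \eqref{eq:selfpar}, $\|K^t-\Pi\|\le t\alpha+e^{-t\gamma^2/4}\le1/50$. Hence \eqref{eq:markov} gives
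\[
\mu(g^+)\le16\sum_j\|z_j\|^2\le\tfrac{64}{2500}\,\mu(g)+32\,e^{-t\lambda/2}w(T),
\]
which implies the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:self}]
By \eqref{eq:selfpar}, $32e^{-\lambda/(400\alpha)}w(T)\le32e^{(1-c_1/800)\Lambda}w_*\le w_*/16$. The two lemmas then show by induction that $\mu(g)\le w_*/8$ in every round. There are at least $2/\alpha\ge\lambda/\alpha$ rounds, so the final error is at most
\[
30^{-\lambda/\alpha}+34\,e^{-\lambda/(400\alpha)}\le e^{-\lambda/(500\alpha)},
\]
where we use $\lambda/\alpha\ge c_1\Lambda/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first describe a family of graphs whose bottom eigenfunctions are known exactly.

\paragraph{Chains.}
Let $\eta=\sqrt{120\lambda}\le1$ and $q=1+\eta$, and fix an integer $n\ge1$. A \emph{chain} has vertices $0,\dots,n$, with masses $\nu_0=1$ and $\nu_l=\eta q^{l-1}$ for $l\ge1$. Thus $\nu_0+\dots+\nu_l=q^l$. Vertex $0$ is the \emph{tip}. The chain hangs from a further vertex $n+1$, its \emph{root}. For vectors $a,a'$ with $a_{n+1}=a'_{n+1}=0$, put
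\[
c_l=\frac{\eta q^l}{20},\qquad\cD(a,a')=\sum_{l=0}^nc_l(a_l-a_{l+1})(a'_l-a'_{l+1}),\qquad\cD(a)=\cD(a,a).
\]
Let $\lambda_*=\min_{a\ne0}\cD(a)/\sum_l\nu_la_l^2$, and define
\[
h=\frac{20(n+1)}\eta,\qquad\psi_l=\frac{20(n+1-l)}\eta,\qquad\chi_l=\sum_{l'=l}^n\frac1{c_{l'}} .
\]

\begin{lemma}\label{lem:chain}
We have $\lambda_*\ge\lambda$, $\cD(a,\psi)=\sum_l\nu_la_l$ and $\cD(a,\chi)=a_0$. Moreover $\cD(\psi,\chi)=h$, $\cD(\psi)\le hq^n$ and $\cD(\chi)\le h$.
\end{lemma}

\begin{proof}
Let $A=\sum_l\nu_la_l^2$. Summation by parts gives $A=\sum_lq^l(a_l^2-a_{l+1}^2)$. Also
\[
\sum_lq^l(a_l+a_{l+1})^2\le2a_0^2+2\sum_{l\ge1}(q^l+q^{l-1})a_l^2\le6A/\eta .
\]
By Cauchy--Schwarz, $A^2\le(20\cD(a)/\eta)(6A/\eta)$. Hence $\lambda_*\ge\eta^2/120=\lambda$.

Next, $\cD(a,\psi)=\sum_lq^l(a_l-a_{l+1})=\sum_l\nu_la_l$, and $\cD(a,\chi)=\sum_l(a_l-a_{l+1})=a_0$. The remaining claims follow from $\psi_0=h$ and $0\le\psi_l,\chi_l\le h$.
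\end{proof}

\paragraph{Assembling a graph.}
Fix $\theta,\mu>0$ and finitely many \emph{anchor} vertices with positive masses. We attach two kinds of chains to them, and assign to each chain a \emph{residual} $a$ of a function $u$.
\begin{itemize}
\item An \emph{active} chain has a speed $v\in[1,3]$, an anchor $\vo$ as its root, a \emph{side anchor} $\vs$, and possibly a \emph{tip anchor} $\vt$. These anchors are distinct. Its residual is
\[
a_l=u(l)-u(\vo)-\theta\psi_l\big(u(\vs)-u(\vo)\big)-\theta\chi_l\big(u(\vt)-u(\vo)\big),
\]
where the last term is omitted if there is no tip anchor.
\item There are $k+1$ \emph{padding} chains, all rooted at one anchor $\vo$. Their masses are divided by $k+1$, and their residual is $a_l=u(l)-u(\vo)$.
\end{itemize}
Write $\nu(x)$ for the mass of a vertex and $Z$ for the total mass. Define
\[
\cQ(u)=\sum_{\text{active}}v\,\cD(a)+\frac1{k+1}\sum_{\text{padding}}\cD(a),\qquad F(u)=\cQ(u)+\sum_{\{x,x'\}}\frac{\mu\,\nu(x)\nu(x')}Z\big(u(x)-u(x')\big)^2 .
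\]
We call the coefficients in the last sum the \emph{uniform weights}.

The form $F$ is a combination of the squares $(u(x)-u(x'))^2$ with real weights. To compute them, expand $\cD(a)$ using Lemma~\ref{lem:chain}. With $\bar u=u-u(\vo)$, apply the identity $-2\bar u(x)\bar u(x')=(u(x)-u(x'))^2-\bar u(x)^2-\bar u(x')^2$. An active chain then contributes $v$ times the \emph{path weights} $c_l$ on the pairs $\{l,l+1\}$, and $v$ times the following \emph{corrections}:
\begin{align}
\begin{array}{ll@{\qquad}ll}
\{\vs,l\}:&\theta\nu_l, & \{\vo,l\}:&-\theta\nu_l-[\theta\one_{l=0}],\\[2pt]
\{\vt,0\}:&[\theta], & \{\vo,\vs\}:&-\theta q^n+\theta^2\cD(\psi)+[\theta^2h],\\[2pt]
\{\vt,\vs\}:&[-\theta^2h], & \{\vo,\vt\}:&[-\theta+\theta^2\cD(\chi)+\theta^2h].
\end{array}\label{eq:weights}
\end{align}
The terms in brackets are present only when there is a tip anchor. A padding chain contributes only the path weights $c_l/(k+1)$.

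Call the construction \emph{valid} if the total weight of each pair is nonnegative, and the weights at each vertex $x$ sum to at most $\nu(x)$. In that case, add loops to make each sum equal to $\nu(x)$, and divide by $Z$. The result is a positive-pair graph with marginal $\nu/Z$ and $\ip{u,Lu}=F(u)/Z$. The path weights at a chain vertex $x$ sum to at most $9\nu(x)/20$, and the same bound will hold at the anchors in all our constructions.

Let $V$ be the space of functions whose residuals all vanish. Such a function is determined by its values on the anchors, and these values are arbitrary. Fix a minimizer $a^*$ in the definition of $\lambda_*$. Let $W$ be the $k$-dimensional space of functions that equal $\zeta_pa^*$ on the $p$-th padding chain, with $\sum_p\zeta_p=0$, and vanish elsewhere. Neither space depends on the speeds.

\begin{lemma}\label{lem:spec}
In a valid construction, $L$ has eigenvalue $0$ on the constants, eigenvalue $\mu$ on their orthogonal complement in $V$, and eigenvalue $\mu+\lambda_*$ on $W\subseteq V^\perp$. All its eigenvalues on $V^\perp$ are at least $\mu+\lambda_*$.
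\end{lemma}

\begin{proof}
Let $A$ be the self-adjoint operator with $\ip{u,Au}=\cQ(u)/Z$. Then $Lu=Au+\mu(u-\ip{u,\one}\one)$. The kernel of $A$ is $V$, which contains the constants.

Given $u$, let $u^\circ\in V$ agree with $u$ on the anchors. On each chain, $u-u^\circ$ is the residual of $u$. So $\ip{u,Au}\ge\lambda_*\|u-u^\circ\|^2$, which is at least $\lambda_*\|u\|^2$ when $u\perp V$.

A function in $V$ is constant on the union of the padding chains, so $W\perp V$. For $u\in W$ we have $\ip{u,Au}=\lambda_*\|u\|^2$. Such a $u$ minimizes the Rayleigh quotient on the invariant subspace $V^\perp$, and hence $Au=\lambda_*u$.
\end{proof}

We will check conductance with the following observation.

\begin{lemma}\label{lem:cond}
Suppose that each pair $\{l,l+1\}$ has total weight at least its path weight. If a set $A$ contains no anchor, then the path edges leaving $A$ have total weight at least $\eta\,\nu(A)/20$. In particular, a cluster formed by a root and its chains has conductance at least $\eta/20\ge\sqrt\lambda/2$, provided the root carries more than half of its mass.
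\end{lemma}

\begin{proof}
In each chain that meets $A$, take the largest $l\in A$. The edge $\{l,l+1\}$ leaves $A$ and has weight at least $\eta q^l/20$, while the part of $A$ in this chain has mass at most $q^l$. For a padding chain, both quantities are divided by $k+1$.
\end{proof}

We now prove the three parts in turn.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $n$ be the largest integer with $q^n\le B$. Then $n\ge1$. Since $\eta\log2\le\log q\le\eta$, we have $(\log B)/\eta\le n+1\le3(\log B)/\eta$. Hence
\[
\frac{\log B}{6\lambda}\le h\le\frac{\log B}{2\lambda}.
\]
Set $\theta=\alpha/20$ and $\mu=12\theta$, so that $\theta h\le1/40$.

Take five anchors: $\vs_1,\vs_2$ of mass $q^n$, then $\vt_1,\vt_2$ of mass $1$, and $\vo$, which is the root of all chains. For each $(i,j)\in\{1,2\}^2$, take one active chain with tip anchor $\vt_i$, side anchor $\vs_j$ and speed $v_{ij}$. In the first graph, $v_{ij}=2$ for $i=j$ and $v_{ij}=3$ for $i\ne j$. In the second graph these two values are exchanged. The vertices other than $\vo$ have total mass at most $9q^n$. Choose $\nu(\vo)$ so that $Z=4q^n/(\theta h)$. Then $Z\ge160q^n$, and $\nu(\vo)>Z/2$.

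The corrections on a pair $\{\vo,x\}$ sum to a number in $[-6\theta\nu(x),0]$, while its uniform weight is at least $6\theta\nu(x)$. The only other negative corrections are on the pairs $\{\vt_i,\vs_j\}$. The total weight of such a pair is
\begin{align}
\frac{\mu q^n}Z-v_{ij}\theta^2h=(3-v_{ij})\,\theta^2h\ \ge\ 0 .\label{eq:direct}
\end{align}
At each vertex $x$, the positive corrections and the uniform weights sum to at most $(6\theta+\mu)\nu(x)\le\alpha\nu(x)$. So both constructions are valid.

Let the clusters be the four singletons $\{\vs_j\},\{\vt_i\}$ and the set formed by $\vo$ and all chains. Path edges stay within the last cluster, so Assumption~\ref{as:out} holds. Lemma~\ref{lem:cond} gives Assumption~\ref{as:in} with $\gamma=\sqrt\lambda/2$.

By Lemma~\ref{lem:spec}, both graphs have $\lambda_{k+1}=\mu+\lambda_*\ge\lambda$. They also share a system of $k$ bottom eigenfunctions in $V\oplus W$, with the same eigenvalues. By Lemma~\ref{lem:trunc}, they share a minimizer $f$.

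Put $S_j=\{\vs_j\}$ in both graphs. Put $T_i=\{\vt_i\}$ in the first and $T_i=\{\vt_{3-i}\}$ in the second. Then $B_i=q^n\le B$. By \eqref{eq:direct}, in both instances
\[
\phi(T_i,S_i)=\theta^2h\ge\frac{\alpha^2\log B}{2400\lambda},\qquad\phi(T_i,S_j)=0\quad(j\ne i).
\]
The instances are indistinguishable and have opposite target labels. So the expected errors of any learner on them sum to one.
\end{proof}

\paragraph{A doubled construction.}
For parts (b) and (c), let $n=\lceil\eta/(2\alpha)\rceil$. Then
\[
1/h\le\alpha/10,\qquad q^n\le2e^{\eta^2/(2\alpha)}=2e^{60\lambda/\alpha}.
\]
We use anchors $\vo_1,\vo_2$, and in part (c) a third anchor $\vz$, each of mass $4q^n$. For $i=1,2$, active chain $i$ has root $\vo_i$, speed $1$ and no tip anchor. The padding chains are rooted at $\vo_1$. The side anchors and a value $\theta\le1/h$ are specified below, and $\mu=4\theta$.

Since $Z\le15q^n$, the uniform weight between an anchor and another vertex $x$ is at least $\theta\nu(x)$. This covers the correction $-\theta\nu_l$ on $\{\vo_i,l\}$. It also covers the corrections on a pair of anchors, whose sum lies in $[-2\theta q^n,0]$. At each vertex $x$, the positive corrections and the uniform weights sum to at most $5\theta\nu(x)\le\alpha\nu(x)/2$. So the construction is valid, and the loop at $x$ has weight at least $\nu(x)/2$.

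Take a source copy and a target copy of this graph. Join the two copies of each vertex $x$ by an edge of weight $\alpha\nu(x)/2$, subtract this weight from the loops, and normalize by $2Z$. Assumption~\ref{as:out} then holds for any partition that cuts no path edge.

The new Laplacian acts as the old one on functions that agree on the two copies. It acts as the old one plus $\alpha I$ on functions that have opposite values on the two copies. So its eigenvalues on $V\oplus V$ are at most $\mu+\alpha\le\mu+\lambda_*$, and all its other eigenvalues are at least $\mu+\lambda_*$. Let $U$ be the span of $V\oplus V$ and the functions $(u,u)$ with $u\in W$. This space is invariant, its eigenvalues are at most $\mu+\lambda_*$, and $\dim(V\oplus V)\le6\le k<\dim U$. Therefore $\lambda_{k+1}=\mu+\lambda_*\ge\lambda$, and there is a minimizer $f$ whose coordinates are eigenfunctions in $U$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
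Use two anchors, so that $Z=11q^n$. Let the side anchor of chain $i$ be $\vo_{3-i}$, and set $\theta=1/(2h)$. Let $S_i$ and $T_i$ consist of $\vo_i$ and its chains, in the source and the target copy respectively. Lemma~\ref{lem:cond} gives conductance at least $\sqrt\lambda/2$. We have $B_i\le6/5$, and every $x\in T_i$ has $\phi(x,S_i)=\alpha/2$ and $\phi(x,S_{3-i})=0$.

Since $\theta\psi_0=1/2$, each $u\in V$ takes the value $(u(\vo_1)+u(\vo_2))/2$ at both active tips. Each $u\in W$ vanishes there. So $f$ takes the same value at the two active tips of the target. These have different labels, and each has target probability $1/(11q^n)\ge e^{-60\lambda/\alpha}/22$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
First suppose that $\lambda\le\frac\alpha{120}\log\frac\alpha{400\gamma^2}$. Then
\[
\gamma\le\frac{\sqrt\lambda}{20}\,e^{-60\lambda/\alpha}\le\frac\eta{100q^n}.
\]
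Use three anchors, so that $Z=15q^n$. Let $\vz$ be the side anchor of both active chains, and set $\theta=1/h$. Within each copy, every function in $U$ then takes the same value at $\vz$ and at both active tips.

In each copy, put $\vo_j$ and its chains in class $j$. For $i=1,2$, form instance $i$ as follows. In the source, join $\vz$ to the tip of chain $1$ and put $\vz$ in $S_1$. In the target, join $\vz$ to the tip of chain $i$ and put $\vz$ in $T_i$. Both new edges have weight $\eta/20$, subtracted from the loops. They lie inside clusters, so Assumption~\ref{as:out} still holds. They add to $L$ a positive semidefinite operator that vanishes on $U$. This preserves the eigenpairs in $U$ and cannot lower the eigenvalues on $U^\perp$. Hence $f$ is a minimizer in both instances, and $\lambda_{k+1}$ is unchanged.

A cluster containing $\vz$ has mass at most $10q^n$. It contains a path from its root to $\vz$, of mass $9q^n$, whose edges all have weight at least $\eta/20$. Let $A$ be a subset with at most half the mass of the cluster. If $A$ meets the path, then it cuts the path, so its expansion is at least $\eta/(100q^n)$. Otherwise $A$ lies in the padding chains, and Lemma~\ref{lem:cond} applies. That lemma also handles the clusters without $\vz$. So Assumption~\ref{as:in} holds.

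In both instances $B_1,B_2\le2$. All margins equal $\alpha/2$, except that instance $2$ has $\Delta_2=\frac\alpha2\cdot\frac{5-4}9=\alpha/18$. The instances disagree on the label of the target copy of $\vz$, which has target probability $4/15$. So every learner has expected error at least $2/15$ on one of them.

Now suppose instead that $\gamma\le\alpha/2$. Take a path $\vs_1,\vt_1,\vz,\vt_2,\vs_2$ with unit masses, edge weights $\alpha/2$, and loops carrying the remaining weight. Split $\vs_1$ into $k$ vertices of equal mass. Spread its edge evenly over them, spread its loop evenly over all ordered pairs of them, and normalize. The functions that are constant on these $k$ vertices give five eigenvalues, each at most $2\alpha$. The other $k-1$ eigenvalues equal $1$, so $\lambda_{k+1}=1$.

Let $S_1$ be the set of the $k$ new vertices, $S_2=\{\vs_2\}$ and $\vt_j\in T_j$. In instance $i$, put $\vz\in T_i$. Both instances satisfy Assumption~\ref{as:out} and have conductance at least $\alpha/2$, imbalances at most $1$ and margins at least $\alpha/4$. They have the same graph, so they share a minimizer. They disagree on a point of target probability $1/3$, so every learner has expected error at least $1/6$ on one of them.
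\end{proof}

\end{document}
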